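# FINITE LENGTH AND SHARP RATES OF THE SIMPLIFIED PRIMAL-DUAL FORWARD-BACKWARD SPLITTING ALGORITHM FOR TAME MONOTONE INCLUSIONS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Li, Peng, Tang and He proved the weak convergence of a simplified primal-dual forward-backward splitting algorithm for solvable monotone inclusions with parallel sums. We strengthen their conclusion when the spaces are finite-dimensional, the operators are tame (for instance, semialgebraic), and the relaxation parameters stay away from their upper limit. The iterates then form a path of finite length. With constant relaxation, the residual of the unmodified algorithm is $O(n^{-1-\rho})$ for some problem-dependent $\rho>0$, whereas the general estimate is $o(n^{-1/2})$. If, in this setting, a Hölder error bound holds with exponent $\kappa<1$, the distance to the limit is $O(n^{-\kappa/(1-\kappa)})$. This doubles the known exponent and is attained. No gradient structure or strong monotonicity is assumed. An example in $\mathbb R^3$ shows that tameness cannot be dropped.

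**Keywords.** Finite length; Monotone inclusion; O-minimal structure; Parallel sum; Primal-dual algorithm.

## 1. Introduction

Splitting algorithms solve a monotone inclusion by treating each of its operators separately. Image restoration models with infimal convolutions lead to inclusions that combine sums, linear compositions and parallel sums. Several algorithms are known to converge for such problems, but much less is known about their speed on a given instance. We study this question for the following problem.

**Problem 1.1.** Let $\mathcal H$ and $\mathcal G_i,\mathcal X_i,\mathcal Y_i$, $i=1,\dots,m$, be real Hilbert spaces, $z\in\mathcal H$ and $r_i\in\mathcal G_i$. Let $A$, $B_i$, $D_i$ be maximally monotone on $\mathcal H$, $\mathcal X_i$, $\mathcal Y_i$, respectively, and let $C:\mathcal H\to\mathcal H$ be $\mu^{-1}$-cocoercive, $\mu>0$. Let $L_i:\mathcal H\to\mathcal G_i$, $K_i:\mathcal G_i\to\mathcal X_i$ and $M_i:\mathcal G_i\to\mathcal Y_i$ be bounded and linear. Find $x\in\mathcal H$ such that
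$$z\in Ax+\sum_{i=1}^m L_i^*\big((K_i^*\circ B_i\circ K_i)\,\square\,(M_i^*\circ D_i\circ M_i)\big)(L_ix-r_i)+Cx. \tag{1.1}$$
A *primal-dual solution* is a point $(x,p,q,y)$ such that, for $i=1,\dots,m$,
$$z-\sum_{j=1}^m L_j^*K_j^*p_j\in Ax+Cx,\quad K_i(L_ix-r_i-y_i)\in B_i^{-1}p_i,\quad M_iy_i\in D_i^{-1}q_i,\quad K_i^*p_i=M_i^*q_i. \tag{1.2}$$

The closest earlier results are the following.

- Algorithms for (1.1) and its special cases were given by Becker and Combettes [2], Boţ and Hendrich [3], and Chen et al. [4]. Huang et al. [1] found a scheme with fewer variables, related to those of Condat [5] and Vũ [6]. Their main result [1, Theorem 3.1] is its weak convergence when (1.1) is solvable. Recent work on primal-dual methods includes larger step sizes [7] and ergodic gap estimates [8].
- These forward-backward schemes are Krasnosel'skiĭ–Mann iterations. Their residual is therefore $o(n^{-1/2})$ under constant relaxation; see Davis and Yin [9]. The worst-case order $n^{-1/2}$ is attained by planar rotations whose angle depends on $n$ [10]. The rates $O(1/n)$ and $o(1/n)$ have been reached by adding an anchor [11] or momentum [12].
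- Under a Hölder error bound with exponent $\kappa<1$, which semialgebraic problems satisfy, Borwein, Li and Tam [13] proved that the distance to the limit is $O(n^{-\kappa/(2(1-\kappa))})$. This estimate yields finite length only for $\kappa>1/2$. For $\kappa=1$ the convergence is linear [13, 14].
- More is known for gradient methods. The proximal point algorithm for a convex function with a minimizer has residual $O(1/n)$ [15]. Finite length follows from the Kurdyka–Łojasiewicz inequality [16, 17] or, in finite dimension, from self-contractedness [18]. These arguments use the descent of an objective function, which is not available for (1.2).

Our aim is to obtain the gradient-type conclusions for the algorithm of [1]. For a solvable finite-dimensional problem with tame operators, and relaxation parameters bounded away from their upper limit, Theorem 3.1 gives finite length, a residual of order $o(1/n)$ under constant relaxation, and twice the exponent of [13]. To our knowledge, these conclusions are new even for the proximal point algorithm with a general semialgebraic monotone operator. The constants depend on the instance, as [10] shows they must.

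The obstacle to fast convergence is slow rotation. We show that monotonicity prevents a tame operator from carrying weakly damped rotations with frequencies tending to zero. The device of following extremal configurations along a definable curve comes from the work of Łojasiewicz and Kurdyka [16].

Section 2 collects the tools. Section 3 proves the main theorem and applies it to convex minimization. Section 4 contains two examples on sharpness, and Section 5 concludes.

## 2. Preliminaries

Our notation follows [19]. In particular, $J_A=(I+A)^{-1}$ and $A\square B=(A^{-1}+B^{-1})^{-1}$. Thus $v\in(A\square B)u$ if and only if $v\in A(u-y)\cap By$ for some $y$. Consequently, (1.1) is solvable exactly when (1.2) is.

A map $F$ is *firmly nonexpansive* if $\langle Fu-Fu',u-u'\rangle\ge\|Fu-Fu'\|^2$ for all $u,u'$ in its domain. Suppose that such an $F$ is defined on a Euclidean space and has a zero. If $s_n\in[0,2]$ and $\sum_n s_n(2-s_n)=\infty$, then the iteration $u_{n+1}=u_n-s_nFu_n$ converges to a zero, and its distance to each zero is nonincreasing [19, Theorem 5.15].

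An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^d$, called *definable*, with three properties. It contains the semialgebraic sets. It is stable under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of intervals, possibly degenerate. A map is definable if its graph is. The structure is *polynomially bounded* if every definable $\phi:\mathbb R\to\mathbb R$ is $O(k^N)$ as $k\to+\infty$ for some $N$. The semialgebraic sets and the globally subanalytic sets are two examples.

We fix a polynomially bounded structure and use the following facts [20, Section 4].

- **(D1)** Anything described by a first-order formula in definable objects is definable. A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a continuous definable curve in that set.
- **(D2)** A definable function on a half-line $(k_0,+\infty)$ is eventually $C^1$ and monotone. For a definable family of real functions on subsets of $\mathbb R$, there is an $N$ such that each domain splits into at most $N$ intervals on which the function is monotone.
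- **(D3)** If $\phi,\psi\ge0$ are continuous and definable on a compact set and $\phi^{-1}(0)\subset\psi^{-1}(0)$, then $\psi\le c\phi^\kappa$ for some $c>0$ and $\kappa\in(0,1]$.

For a definable $\phi$ on a half-line it follows that, as $k\to+\infty$,
$$k\phi'(k)/\phi(k)=O(1)\ \text{ if }\phi>0,\qquad k\phi'(k)\to0\ \text{ if }\phi\text{ is bounded}. \tag{2.1}$$
Indeed, both expressions have limits in $[-\infty,+\infty]$ by (D2). An infinite first limit would make $\phi$ or $1/\phi$ outgrow every power. A nonzero second limit would make $\phi$ unbounded.

We call operators on Euclidean spaces *tame* if the intersections of their graphs with all closed balls are definable in one polynomially bounded structure. Any finite collection of semialgebraic operators and everywhere defined real analytic maps is tame.

## 3. Finite Length of the Simplified Primal-Dual Forward-Backward Splitting Algorithm

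We first write the algorithm in a product space. We then prove three lemmas on definable firmly nonexpansive maps and deduce the main theorem. From now on, all spaces are finite-dimensional.

Let $\tau,\theta_{1,i},\theta_{2,i},\gamma_i>0$ satisfy
$$\begin{gathered}a_i:=\frac1{\gamma_i}-\theta_{2,i}\|M_i\|^2>0,\qquad b_i:=\frac1{\theta_{1,i}}-\frac{\|K_i\|^2}{a_i}>0\qquad(i=1,\dots,m),\\ \beta:=\frac1\mu\Big(\frac1\tau-\sum_{i=1}^m\frac{\|K_iL_i\|^2}{b_i}\Big)>\frac14,\end{gathered} \tag{3.1}$$
and put $\delta=2-1/(2\beta)$. For $\mathbf x=(x,p,q,y)$, define $\mathbf T\mathbf x=(\tilde x,\tilde p,\tilde q,\tilde y)$ by
$$\begin{aligned}
\tilde x&=J_{\tau A}\Big(x-\tau\Big(Cx+\sum_iL_i^*K_i^*p_i-z\Big)\Big),\\
\tilde p_i&=J_{\theta_{1,i}B_i^{-1}}\big(p_i+\theta_{1,i}K_i(L_i(2\tilde x-x)-r_i-y_i)\big),\\
\tilde q_i&=J_{\theta_{2,i}D_i^{-1}}(q_i+\theta_{2,i}M_iy_i),\\
\tilde y_i&=y_i+\gamma_iK_i^*(2\tilde p_i-p_i)-\gamma_iM_i^*(2\tilde q_i-q_i).
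\end{aligned}\tag{3.2}$$
As in [1], set $\mathbf Q\mathbf x=(Cx,0,0,0)$ and
$$\begin{aligned}
\mathbf M\mathbf x&=\Big(Ax-z+\sum_iL_i^*K_i^*p_i,\ \big(B_i^{-1}p_i-K_i(L_ix-r_i-y_i)\big)_i,\ \big(D_i^{-1}q_i-M_iy_i\big)_i,\ \big(M_i^*q_i-K_i^*p_i\big)_i\Big),\\
\mathbf V\mathbf x&=\Big(\frac x\tau-\sum_iL_i^*K_i^*p_i,\ \Big(\frac{p_i}{\theta_{1,i}}-K_iL_ix-K_iy_i\Big)_i,\ \Big(\frac{q_i}{\theta_{2,i}}+M_iy_i\Big)_i,\ \Big(\frac{y_i}{\gamma_i}-K_i^*p_i+M_i^*q_i\Big)_i\Big).
\end{aligned}$$
The set of primal-dual solutions is $Z=\operatorname{zer}(\mathbf M+\mathbf Q)$. Apart from (iii), the next lemma is essentially the argument of [1]. Its extension from $\beta>1/2$ to $\beta>1/4$ is standard; see [21].

**Lemma 3.1.** *Under (3.1), the following hold.*

(i) *$\langle\cdot,\cdot\rangle_{\mathbf V}=\langle\mathbf V\cdot,\cdot\rangle$ is an inner product, and $\|\mathbf x\|_{\mathbf V}^2\ge\mu\beta\|x\|^2$.*

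(ii) *$\mathbf F=\frac\delta2(I-\mathbf T)$ is firmly nonexpansive for this inner product, and $\operatorname{zer}\mathbf F=Z$.*

(iii) *If $A,C,B_i,D_i$ are tame, then $\mathbf F$ is definable on every closed ball.*

*Proof.* (i) The operator $\mathbf V$ is self-adjoint. By the Cauchy–Schwarz inequality, $\langle\mathbf V\mathbf x,\mathbf x\rangle$ is at least
$$\mu\beta\|x\|^2+\sum_i\Big[b_i\Big(\|p_i\|-\frac{\|K_iL_i\|}{b_i}\|x\|\Big)^2+a_i\Big(\|y_i\|-\frac{\|K_i\|}{a_i}\|p_i\|\Big)^2+\frac{(\|q_i\|-\theta_{2,i}\|M_i\|\|y_i\|)^2}{\theta_{2,i}}\Big].$$
This vanishes only at $\mathbf x=0$.

(ii) The operator $\mathbf M$ is monotone, being a product of monotone operators plus an affine map with skew linear part. The four lines of (3.2) say that
$$\mathbf V(\mathbf x-\mathbf T\mathbf x)-\mathbf Q\mathbf x\in\mathbf M\mathbf T\mathbf x. \tag{3.3}$$
Let $\mathbf d=(\mathbf x-\mathbf T\mathbf x)-(\mathbf x'-\mathbf T\mathbf x')$, with first component $d$. Monotonicity, cocoercivity and (i) give
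$$\langle\mathbf d,\mathbf x-\mathbf x'-\mathbf d\rangle_{\mathbf V}\ge\langle Cx-Cx',x-x'-d\rangle\ge-\frac\mu4\|d\|^2\ge-\frac1{4\beta}\|\mathbf d\|_{\mathbf V}^2 .$$
Hence $\langle\mathbf d,\mathbf x-\mathbf x'\rangle_{\mathbf V}\ge\frac\delta2\|\mathbf d\|_{\mathbf V}^2$, which is the first claim. By (3.3), fixed points of $\mathbf T$ lie in $Z$. Conversely, if $-\mathbf Q\mathbf x\in\mathbf M\mathbf x$, then (3.3) and monotonicity give $\|\mathbf x-\mathbf T\mathbf x\|_{\mathbf V}^2\le0$.

(iii) The resolvents and $C$ are Lipschitz continuous. On a ball, (3.2) therefore involves only bounded parts of the graphs, and (D1) applies. ∎

In the next three lemmas, $E$ is a Euclidean space, $\mathbb B\subset E$ is a closed ball centered at $0$, and $F:\mathbb B\to E$ is definable and firmly nonexpansive.

For $R,\sigma,k,a>0$, call $U=(u_0,u_1,u_2,u_3)\in\mathbb B^4$ *$(R,\sigma,k,a)$-admissible* if $k\sigma\le R$ and, for all $i,j$,
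$$\|u_i\|\le R,\qquad\|Fu_i\|\le\sigma,\qquad\|u_i-u_j\|\le k\sigma,\qquad\langle Fu_i-Fu_j,u_i-u_j\rangle\le a\,\frac{k^2\sigma^3}R .$$
Here $\sigma$ is a speed, $k$ is a time scale, and $a$ measures dissipation. Relative to these parameters, the *twist* and the *profile* of $U$ are
$$\omega(U)=\frac{\langle Fu_0-Fu_1,u_2-u_3\rangle}{k\sigma^2}\in[-2,2],\qquad N(U)=\Big(\Big(\frac{u_i}R\Big)_i,\Big(\frac{Fu_i}\sigma\Big)_i,\frac{u_0-u_1}{k\sigma}\Big)\in E^9 .$$
On $E^9$ we use the maximum of the nine norms, so $\|N(U)\|\le1$. The first lemma bounds the twist when nearly the same profile occurs at two time scales.

**Lemma 3.2.** *Let $U$ be $(R,\sigma,k,a)$-admissible and $U'$ be $(R',\sigma',(1+\eta)k,a)$-admissible, where $0<\eta\le1$. Suppose that $\alpha,\nu\ge0$ satisfy*
$$\max\{|R'/R-1|,\ |\sigma'/\sigma-1|\}\le\alpha\eta\le\tfrac12,\qquad\|N(U')-N(U)\|\le\nu\eta .$$
*Put $b=\eta R/(k\sigma)$. Then, with an absolute constant $c_0$,*
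$$\omega(U)\le c_0\Big(\frac ab+(\alpha+\nu)^2b+\nu\Big).$$

*Proof.* On $E\times E$, let $\varphi(u,v)=\langle u,v\rangle$ and $\Omega((u,v),(u',v'))=\langle u,v'\rangle+\langle u',v\rangle$. Then $\varphi(P+P')=\varphi(P)+\Omega(P,P')+\varphi(P')$. Put
$$P_i=(u_i,Fu_i),\quad P_i'=(u_i',Fu_i'),\quad W_i=P_i'-P_i,\quad\Delta=27a\frac{k^2\sigma^3}R,\quad\Theta=\tfrac94(\alpha+\nu)^2\eta^2R\sigma .$$
All the numbers $\varphi(P_i-P_j)$ and $\varphi(P_i'-P_j')$ lie in $[0,\Delta]$. The two components of $W_i$ have norms at most $\frac32(\alpha+\nu)\eta R$ and $\frac32(\alpha+\nu)\eta\sigma$. Hence $|\varphi(W_j)|\le\Theta$ and $|\Omega(W_i,W_j)|\le2\Theta$.

Monotonicity between the two quadruples gives
$$\begin{aligned}
0&\le\varphi(P_j'-P_i)=\varphi(P_j-P_i)+\Omega(P_j-P_i,W_j)+\varphi(W_j),\\
0&\le\varphi(P_j-P_i')=\varphi(P_j'-P_i')-\Omega(P_j-P_i,W_j)-\Omega(W_j-W_i,W_j)+\varphi(W_j).
\end{aligned}$$
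Thus $|\Omega(P_j-P_i,W_j)|\le\Delta+5\Theta$ for all $i,j$. Writing $P_2-P_3=(P_j-P_3)-(P_j-P_2)$ for $j=0,1$, we obtain
$$|\Omega(P_2-P_3,W_0-W_1)|\le4\Delta+20\Theta .$$
Moreover,
$$\Omega(P_2-P_3,P_0-P_1)=\varphi(P_2-P_1)+\varphi(P_3-P_0)-\varphi(P_2-P_0)-\varphi(P_3-P_1).$$

Let $X=\langle u_2-u_3,Fu_0-Fu_1\rangle$ and $Y=\langle Fu_2-Fu_3,u_0-u_1\rangle$. Define $X',Y'$ in the same way, with $u_0,u_1$ replaced by $u_0',u_1'$. The last two displays give
$$|X+Y|\le2\Delta,\qquad|X'+Y'|\le6\Delta+20\Theta .$$
With $\varrho=\sigma'/\sigma\ge1/2$, the assumption on the profiles gives
$$|X'-\varrho X|\le2\varrho k\sigma^2\nu\eta,\qquad|Y'-\varrho(1+\eta)Y|\le4\varrho k\sigma^2\nu\eta .$$
Since $\varrho\eta X=\varrho(1+\eta)(X+Y)-\big(\varrho X+\varrho(1+\eta)Y\big)$, we conclude that
$$\eta|X|\le16\Delta+40\Theta+6k\sigma^2\nu\eta .$$
Division by $\eta k\sigma^2$ proves the claim. ∎

For $\zeta,\varepsilon\in(0,1]$, let $S(R,\sigma,\zeta,\varepsilon)$ be the set of all $k>0$ for which some $(R,\sigma,k,\zeta/\varepsilon)$-admissible quadruple has twist greater than $\varepsilon$. These sets form a definable family. They grow with $\zeta$ and shrink as $\varepsilon$ grows. With $\sup\emptyset=0$, put
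$$w_{R,\sigma,\zeta}(k)=\sup\{\varepsilon\in(0,1]:k\in S(R,\sigma,\zeta,\varepsilon)\}.$$

**Lemma 3.3.** *As $k_0\to+\infty$, the sum $\sum_{i:\,2^i>k_0}w_{R,\sigma,\zeta}(2^i)$ tends to $0$, uniformly in $R,\sigma>0$ and $0<\zeta\le1/k_0$.*

*Proof.* **Step 1.** We show that for every $\varepsilon$ there is a $k_0\ge1$ such that $S(R,\sigma,\zeta,\varepsilon)\subset(0,k_0]$ for all $R,\sigma$ and all $\zeta\le1/k_0$.

Suppose not. Consider the definable set of pairs $(1/k,a)$ for which, for some $R,\sigma$, there is an $(R,\sigma,k,a)$-admissible quadruple with twist greater than $\varepsilon$. Its closure contains $(0,0)$. By (D1), it contains a definable curve tending to $(0,0)$. By (D2), this curve can be parametrized by $k$ near its end. Selecting the remaining data, we obtain definable functions $a(k),R(k),\sigma(k),U(k)$ for large $k$ such that $U(k)$ is $(R(k),\sigma(k),k,a(k))$-admissible, $\omega(U(k))>\varepsilon$, and $a(k)$ decreases to $0$.

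Apply (2.1) to $R$, to $\sigma$, and to the coordinates of $N(U(k))$. This gives a constant $\alpha\ge1$ and a function $\nu(k)\to0$ such that $U(k)$ and $U((1+\eta)k)$ satisfy the assumptions of Lemma 3.2, with $a=a(k)$, for all large $k$ and $0<\eta\le1/(2\alpha)$. Choose $\eta=\sqrt{a(k)}\,k\sigma(k)/R(k)\le\sqrt{a(k)}$. Then $b=\sqrt{a(k)}$, and
$$\varepsilon<c_0\Big(\sqrt{a(k)}\,\big(1+(\alpha+\nu(k))^2\big)+\nu(k)\Big)\to0 .$$
This is a contradiction.

**Step 2.** Let $\chi(\varepsilon)$ be the supremum of $1$ and of the ratios $k''/k'$, taken over all $R,\sigma$ and all intervals $[k',k'']\subset S(R,\sigma,1,\varepsilon)$. We show that $\chi(\varepsilon)<\infty$.

For $k\in S(R,\sigma,1,\varepsilon)$, select a corresponding quadruple $U(R,\sigma,k)$ definably. Profiles are bounded. By (D2), the total variation of $k\mapsto N(U(R,\sigma,k))$ on any interval in its domain is therefore at most some $c_\varepsilon$, independent of $R,\sigma$.

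Suppose that $[k',4^nk']\subset S(R,\sigma,1,\varepsilon)$, where $n\ge1$. Among the intervals $[2^ik',2^{i+1}k']$, $0\le i<n$, there is one, say $[\hat k,2\hat k]$, on which the variation is at most $c_\varepsilon/n$. Since $4^nk'\sigma\le R$,
$$\eta:=n\hat k\sigma/R\le n2^{-n-1}\le1/4 .$$
The progression $\hat k(1+\eta)^j$ makes at least $1/(4\eta)$ steps inside $[\hat k,2\hat k]$. Along one of these steps, the profile changes by at most $4\eta c_\varepsilon/n$. Lemma 3.2 applies to that step with $\alpha=0$, $\nu=4c_\varepsilon/n$, $a=1/\varepsilon$ and $b\in[n/2,n]$. It gives
$$\varepsilon<\frac{c_0}n\Big(\frac2\varepsilon+16c_\varepsilon^2+4c_\varepsilon\Big).$$
Thus $n$ is bounded in terms of $\varepsilon$ alone.

**Step 3.** The function $\chi$ is definable and finite. By polynomial boundedness, $\chi(\varepsilon)$ is at most a fixed power of $1/\varepsilon$ for small $\varepsilon$. By (D2), the number of connected components of the sets $S$ is uniformly bounded. Hence there is a $c$ such that $S(R,\sigma,1,2^{-j})$ contains at most $cj$ powers of two, for all $R,\sigma$ and $j\ge1$.

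Fix $l\ge1$ and take $k_0$ at least as large as the number given by Step 1 for $\varepsilon=2^{-l}$. Every term of the sum is then at most $2^{-l}$, and at most $c(j+1)$ terms exceed $2^{-j-1}$. The sum is therefore at most $c\sum_{j\ge l}(j+1)2^{-j}$, which tends to $0$ as $l\to\infty$. ∎

We now apply this to orbits. The map $F$ is not required to have a zero.

**Lemma 3.4.** *Let $0<\bar s<2$. There is a constant $c$, depending only on $F$, $\mathbb B$ and $\bar s$, with the following property. Let $u_0,\dots,u_n\in\mathbb B$ have norms at most $\rho$ and satisfy $u_{j+1}=u_j-s_jFu_j$ with $s_j\in[0,\bar s]$. Put $T=\sum_{j<n}s_j$. Then:*

(i) *$\|Fu_j\|$ is nonincreasing in $j$;*

(ii) *if $\sigma/2\le\|Fu_j\|\le\sigma$ for all $j<n$, then $T\sigma\le c\rho$;*

(iii) *$T\|Fu_n\|\le c\rho$.*

*Proof.* We may discard the steps with $s_j=0$.

(i) Firm nonexpansiveness gives $s_j\langle Fu_j-Fu_{j+1},Fu_j\rangle\ge\|Fu_j-Fu_{j+1}\|^2$. Hence
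$$\|Fu_j\|^2-\|Fu_{j+1}\|^2\ge\frac{2-\bar s}{s_j}\|Fu_j-Fu_{j+1}\|^2 . \tag{3.4}$$

(ii) Assume $T\sigma>0$ and put $\xi=\rho/(T\sigma)$. We must bound $\xi$ away from $0$, so suppose that $\xi$ is small, and in particular that $\xi<1/64$.

If $\sigma>8\rho$, then $\|Fu_j-Fu_0\|\le2\rho<\sigma/4$. This gives $2\rho\ge\|u_0-u_n\|\ge T\sigma/4$, contrary to $\xi<1/64$. Thus $\sigma\le8\rho$ and $T\ge1/(8\xi)$.

Let $t_j=\sum_{i<j}s_i$. For $t\in[t_j,t_{j+1})$, set
$$\hat u(t)=u_j,\qquad G(t)=Fu_j,\qquad u(t)=u_j-(t-t_j)Fu_j .$$
Then $\dot u=-G$ almost everywhere, $\|u(t)\|\le\rho$, and $\|u(t)-\hat u(t)\|\le2\sigma$. Write $\mathsf E$ for the mean over $t\in[0,T/2]$. For $0<k<T/2$, define
$$v_k(t)=\frac1k\int_0^kG(t+t')\,dt'=\frac{u(t)-u(t+k)}k,\qquad e(k)=\frac{\mathsf E\|v_k(t)\|^2}{\sigma^2}.$$

**Step 1: short and long time scales.** Let $1\le k<T/2$ and $0\le t'\le k$. The steps between $\hat u(t)$ and $\hat u(t+t')$ have total size at most $k+2\le3k$. By (3.4) and the Cauchy–Schwarz inequality,
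$$\|G(t+t')-G(t)\|^2\le\frac{3k}{2-\bar s}\big(\|G(t)\|^2-\|G(t+k)\|^2\big).$$
It follows that $\mathsf E\|v_k(t)-G(t)\|^2\le6k^2\sigma^2/((2-\bar s)T)$.

Let $k_1$ be the largest power of two with $k_1^2\le(2-\bar s)T/384$. It tends to infinity as $\xi\to0$, so we may assume $k_1\ge1$. Since $\|G\|\ge\sigma/2$, we get $e(k_1)\ge(\frac12-\frac18)^2=9/64$. On the other hand, $\|v_k\|\le2\rho/k$, so $e(k)\le1/64$ when $k\ge16\rho/\sigma$.

Let $\mathcal D$ be the set of powers of two in $[k_1,16\rho/\sigma)$. Each $k\in\mathcal D$ satisfies $2k<T/2$, and
$$\frac18\le\sum_{k\in\mathcal D}\big(e(k)-e(2k)\big). \tag{3.5}$$

**Step 2: the mean twist.** Let $k\in\mathcal D$ and $t',t''\in[0,2k]$. For almost every $t$,
$$0\le\langle G(t+t')-G(t+t''),\hat u(t+t')-\hat u(t+t'')\rangle\le-\frac12\frac d{dt}\|u(t+t')-u(t+t'')\|^2+8\sigma^2 .$$
The mean of this inner product is thus at most $4k^2\sigma^2/T+8\sigma^2$. Since $k\ge k_1$, this is at most $c_1k^2\sigma^2/T$, where $c_1$ depends only on $\bar s$.

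Put $R=64\rho$ and $\zeta=24c_1\xi$. We may assume $\zeta\le1$. Write $w=w_{R,\sigma,\zeta}$. Fix four offsets in $[0,2k]$, and let $U(t)$ be the quadruple of values of $\hat u$ at $t$ plus these offsets. Its diameter is at most $(2k+2)\sigma\le4k\sigma\le R$. The sum of its six pairwise inner products has mean at most
$$6c_1k^2\sigma^2/T=\zeta(4k)^2\sigma^3/R .$$
By Markov's inequality, $U(t)$ is $(R,\sigma,4k,\zeta/\varepsilon)$-admissible outside a set of $t$ of relative measure at most $\varepsilon$.

If $w(4k)<\varepsilon\le1$, the twist of $U(t)$ at scale $4k$ is at most $\varepsilon$ off that set and at most $2$ on it. Letting $\varepsilon\downarrow w(4k)$, we obtain
$$\mathsf E\,\omega(U(t))\le3w(4k). \tag{3.6}$$
This also holds trivially if $w(4k)=1$.

**Step 3: one doubling of the time scale.** Put $\psi(t)=v_k(t)-v_k(t+k)$. Since $v_{2k}(t)=\frac12(v_k(t)+v_k(t+k))$, the parallelogram law gives
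$$e(k)-e(2k)\le\frac kT+\frac{\mathsf E\|\psi(t)\|^2}{4\sigma^2}.$$
The vector $\psi(t)$ has two representations:
$$\psi(t)=\frac1k\int_0^k\big(G(t+t')-G(t+k+t')\big)\,dt'=\frac{[u(t)-u(t+k)]+[u(t+2k)-u(t+k)]}k .$$
Take their inner product, and replace $u$ by $\hat u$ in the second one. The error is at most $16\sigma^2/k$. What remains is $4\sigma^2$ times the average over $t'\in[0,k]$ of the sum of two twists at scale $4k$. Their offsets are $(t',k+t',0,k)$ and $(t',k+t',2k,k)$. By (3.6),
$$\mathsf E\|\psi(t)\|^2\le24\sigma^2w(4k)+16\sigma^2/k .$$
Substituting in (3.5), we arrive at
$$\frac18\le6\sum_{k\in\mathcal D}w(4k)+\frac8{k_1}+32\xi .$$
As $\xi\to0$, we have $k_1\to\infty$ and $\zeta\to0$. By Lemma 3.3, the right-hand side tends to $0$ uniformly over all orbits. Hence $\xi$ is bounded away from $0$.

(iii) Let $\sigma_n=\|Fu_n\|>0$. By (i), the indices $j<n$ split into blocks of consecutive integers on which $2^i\sigma_n\le\|Fu_j\|<2^{i+1}\sigma_n$, $i\ge0$. By (ii), the $i$th block contributes at most $c\rho/(2^{i+1}\sigma_n)$ to $T$. Summing over $i$ finishes the proof. ∎

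### 3.1. Main algorithm

**Theorem 3.1.** *In Problem 1.1, suppose that the spaces are finite-dimensional, that $A,C,B_i,D_i$ are tame, and that (1.1) has a solution. Assume (3.1). Let $\lambda_n\in[0,\bar\lambda]$, where $0<\bar\lambda<\delta$, and suppose that $\Lambda_n:=\sum_{j<n}\lambda_j\to\infty$. From any $\mathbf x_0$, set*
$$(\forall n\ge0)\qquad\tilde{\mathbf x}_n=\mathbf T\mathbf x_n,\qquad\mathbf x_{n+1}=\mathbf x_n+\lambda_n(\tilde{\mathbf x}_n-\mathbf x_n). \tag{3.7}$$
*Then $\mathbf x_n$ converges to a primal-dual solution $\bar{\mathbf x}$, and the following hold.*

(i) *The path has finite length: $\sum_{n\ge0}\|\mathbf x_{n+1}-\mathbf x_n\|<\infty$.*

(ii) *There is a $c>0$ such that*
$$(\Lambda_n-\Lambda_j)\,\|\mathbf x_n-\tilde{\mathbf x}_n\|\le c\,\|\mathbf x_j-\bar{\mathbf x}\|\qquad(0\le j\le n).$$

(iii) *For some $\kappa\in(0,1]$ and $c>0$,*
$$\operatorname{dist}(\mathbf x,Z)\le c\,\|\mathbf x-\mathbf T\mathbf x\|^\kappa\quad\text{for all }\mathbf x\text{ near }\bar{\mathbf x}. \tag{3.8}$$
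*For every $\kappa<1$ for which (3.8) holds,*
$$\|\mathbf x_n-\tilde{\mathbf x}_n\|=O\big(\Lambda_n^{-1/(1-\kappa)}\big),\qquad\|\mathbf x_n-\bar{\mathbf x}\|\le\sum_{j\ge n}\|\mathbf x_{j+1}-\mathbf x_j\|=O\big(\Lambda_n^{-\kappa/(1-\kappa)}\big).$$
*If (3.8) holds with $\kappa=1$, these quantities decay exponentially in $\Lambda_n$. In all cases, $\|\mathbf x_n-\tilde{\mathbf x}_n\|=o(1/\Lambda_n)$.*

(iv) *For every bounded set of starting points, there is a $c>0$ such that $\Lambda_n\|\mathbf x_n-\tilde{\mathbf x}_n\|\le c$ for all $n$, all starting points in that set, and all $(\lambda_n)$ in $[0,\bar\lambda]$.*

*Proof.* We work with the equivalent norm $\|\cdot\|_{\mathbf V}$. Iteration (3.7) reads $\mathbf x_{n+1}=\mathbf x_n-s_n\mathbf F\mathbf x_n$, where $s_n=2\lambda_n/\delta\le2\bar\lambda/\delta<2$. By Lemma 3.1 and Section 2, it converges to some $\bar{\mathbf x}\in Z$, and its distance to each point of $Z$ is nonincreasing. Comparing with the projection of $\mathbf x_n$ onto $Z$ gives
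$$\|\mathbf x_n-\bar{\mathbf x}\|_{\mathbf V}\le2\operatorname{dist}_{\mathbf V}(\mathbf x_n,Z). \tag{3.9}$$

Move the origin to $\bar{\mathbf x}$, and let $\mathbb B$ be a closed ball of positive radius centered there and containing $\mathbf x_0$. Lemma 3.4(iii), applied to $\mathbf x_j,\dots,\mathbf x_n$ with $\rho=\|\mathbf x_j-\bar{\mathbf x}\|_{\mathbf V}$, proves (ii). For (iv), use instead a single ball that is centered at a fixed point of $Z$ and contains all the starting points.

Applying (D3) on $\mathbb B$ to $\|\mathbf F\cdot\|_{\mathbf V}$ and $\operatorname{dist}_{\mathbf V}(\cdot,Z\cap\mathbb B)$ gives (3.8). Now let $\kappa$ be any exponent for which (3.8) holds, and put $\sigma_n=\|\mathbf F\mathbf x_n\|_{\mathbf V}$. This sequence is nonincreasing and tends to $0$. If some $\sigma_n$ vanishes, the iterates are eventually constant and there is nothing more to prove. Otherwise, (3.8) and (3.9) give $\|\mathbf x_n-\bar{\mathbf x}\|_{\mathbf V}\le c'\sigma_n^\kappa$ for all $n$ and some $c'$.

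Fix $n$. For $i\ge0$, let
$$I_i=\{j\ge n:2^{-i-1}\sigma_n<\sigma_j\le2^{-i}\sigma_n\}.$$
This is a finite, possibly empty, block of consecutive integers. From its first index on, the iterates stay within $c'(2^{-i}\sigma_n)^\kappa$ of $\bar{\mathbf x}$. Lemma 3.4(ii) gives, with $c''$ independent of $n$ and $i$,
$$\sum_{j\in I_i}s_j\le c''(2^{-i}\sigma_n)^{\kappa-1},\qquad\sum_{j\in I_i}\|\mathbf x_{j+1}-\mathbf x_j\|_{\mathbf V}\le c''(2^{-i}\sigma_n)^\kappa . \tag{3.10}$$
Summing the second estimate over $i$ yields
$$\sum_{j\ge n}\|\mathbf x_{j+1}-\mathbf x_j\|_{\mathbf V}\le\frac{c''}{1-2^{-\kappa}}\,\sigma_n^\kappa , \tag{3.11}$$
which proves (i).

Finally, take $n=0$ in the first estimate of (3.10), and let $j\in I_i$. Summation over the blocks $I_0,\dots,I_i$ gives $\Lambda_j=O(\sigma_j^{\kappa-1})$ if $\kappa<1$, and $\Lambda_j=O(i+1)$ if $\kappa=1$. In the first case, $\sigma_j=O(\Lambda_j^{-1/(1-\kappa)})$. In the second, $\sigma_j\le2^{-i}\sigma_0$ decays exponentially in $\Lambda_j$. Together with (3.11), this proves (iii). ∎

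**Remark 3.1.** Iteration (3.7) is algorithm (3.1) of [1], without the term $-\gamma_iK_ir_i$ printed in its update of $y_i$. That term does not belong to $\mathcal G_i$ and is absent from the operator form analyzed there. Conditions (i) and (ii) of [1, Theorem 3.1] imply (3.1), once the step multiplying $\|K_j\|^2$ in (ii) is read as $\theta_{1,j}$. Our additional assumptions are finite dimension, tameness and $\sup_n\lambda_n<\delta$. For constant relaxation, the comparison is as follows; the last two rows assume (3.8) with $\kappa<1$.

| Quantity | From [1, 9, 13] | Theorem 3.1 |
|---|---|---|
| Length of the path | finite if $\kappa>1/2$ | finite |
| Residual, uniformly over bounded starting sets | $O(n^{-1/2})$ | $O(n^{-1})$ |
| Residual | $O(n^{-1/(2(1-\kappa))})$ | $O(n^{-1/(1-\kappa)})$ |
| Distance to the limit | $O(n^{-\kappa/(2(1-\kappa))})$ | $O(n^{-\kappa/(1-\kappa)})$ |

**Remark 3.2.** The proof uses only that $\mathbf F$ is firmly nonexpansive, has a zero, and is definable on balls. The same conclusions therefore hold for the proximal point and Douglas–Rachford iterations with tame operators in finite dimension. One needs a solution to exist and the relaxation parameters to be nonsummable and to lie in some $[0,\bar\lambda]$ with $\bar\lambda<2$.

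### 3.2. Applications to convex minimization problems

**Problem 3.1.** Keep the finite-dimensional spaces and linear operators above. Let $f$, $g_i$, $l_i$ be proper lower semicontinuous convex functions on $\mathcal H$, $\mathcal X_i$, $\mathcal Y_i$. Let $h:\mathcal H\to\mathbb R$ be convex with a $\mu$-Lipschitz gradient. Minimize
$$\Phi(x)=f(x)+h(x)-\langle x,z\rangle+\sum_{i=1}^m\big((g_i\circ K_i)\,\square\,(l_i\circ M_i)\big)(L_ix-r_i),$$
where $\square$ now denotes infimal convolution.

We run (3.7) with $A=\partial f$, $C=\nabla h$, $B_i=\partial g_i$ and $D_i=\partial l_i$. The resolvents in (3.2) become the proximity operators of $\tau f$, $\theta_{1,i}g_i^*$ and $\theta_{2,i}l_i^*$.

**Theorem 3.2.** *Suppose that $f,g_i,l_i$ are semialgebraic, that $h$ is semialgebraic or real analytic, and that (1.1) is solvable for the operators just defined. Choose the parameters as in Theorem 3.1. Then all conclusions of that theorem hold, and $\bar x$ minimizes $\Phi$. If the $g_i$ and $l_i$ are real-valued, then also*
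$$\Phi(\tilde x_n)-\min\Phi=O(\|\mathbf x_n-\tilde{\mathbf x}_n\|)=O(\Lambda_n^{-1-\rho})\quad\text{for some }\rho>0 .$$

*Proof.* The subdifferentials are maximally monotone, and $\nabla h$ is $\mu^{-1}$-cocoercive [19, Theorem 20.25 and Corollary 18.17]. These operators are tame by (D1), so Theorem 3.1 applies. Let
$$\Psi(x,y;e',e'')=f(x)+h(x)-\langle x,z\rangle+\sum_i\big[g_i(K_i(L_ix-r_i-y_i)+e_i')+l_i(M_iy_i+e_i'')\big],$$
so that $\Phi(x)=\inf_y\Psi(x,y;0,0)$. Suppose that $(e^x,e^p,e^q,e^y)\in(\mathbf M+\mathbf Q)(\hat x,\hat p,\hat q,\hat y)$. Adding the subgradient inequalities gives, for all $x,y$,
$$\Psi(x,y;0,0)\ge\Psi(\hat x,\hat y;e^p,e^q)+\langle e^x,x-\hat x\rangle+\langle e^y,y-\hat y\rangle-\langle e^p,\hat p\rangle-\langle e^q,\hat q\rangle . \tag{3.12}$$
At $\bar{\mathbf x}$, with zero residual, this shows that $\Phi(\bar x)=\Psi(\bar x,\bar y;0,0)=\min\Phi$.

By (3.3), the vector $\mathbf e_n=\mathbf V(\mathbf x_n-\tilde{\mathbf x}_n)+\mathbf Q\tilde{\mathbf x}_n-\mathbf Q\mathbf x_n$ lies in $(\mathbf M+\mathbf Q)\tilde{\mathbf x}_n$, and $\|\mathbf e_n\|=O(\|\mathbf x_n-\tilde{\mathbf x}_n\|)$. Taking $(x,y)=(\bar x,\bar y)$ in (3.12) gives
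$$\Psi(\tilde x_n,\tilde y_n;e_n^p,e_n^q)\le\min\Phi+O(\|\mathbf e_n\|).$$
Real-valued convex functions in finite dimension are Lipschitz on bounded sets. Hence
$$\Phi(\tilde x_n)\le\Psi(\tilde x_n,\tilde y_n;0,0)\le\min\Phi+O(\|\mathbf e_n\|),$$
and Theorem 3.1(iii) gives the rate. ∎

The denoising models of [1] are semialgebraic. So are their variants with isotropic total variation, nuclear norms, or second-order and semidefinite cone constraints, which are no longer piecewise linear-quadratic.

## 4. Examples

In both examples we take $m=1$, $L_1=K_1=M_1=I$, and let $B_1,D_1,C,z,r_1$ be zero. We choose $\mu=1$, $\tau=\theta_{1,1}=\theta_{2,1}=\gamma_1=1/4$ and $\lambda_n=1$. Then (3.1) holds and $\delta>1$. If the initial values of $p,q,y$ are zero, these variables remain zero and $x_{n+1}=J_{\tau A}x_n$.

**Example 4.1 (the exponents are exact).** Let $\kappa\in(0,1)$ be rational, $a=1/\kappa$, $\mathcal H=\mathbb R$ and $Ax=\operatorname{sign}(x)|x|^a$. Here $Z=\{(0,0,0,y):y\in\mathbb R\}$. The first three components of $\mathbf x-\mathbf T\mathbf x$ are $x-\tilde x$, $p$ and $q$, and $\tau|\tilde x|^a=|x-\tilde x-\tau p|$. Hence (3.8) holds with exponent $\kappa$.

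For $x_0>0$, the relation $x_n=x_{n+1}+\tau x_{n+1}^a$ gives $x_{n+1}^{1-a}-x_n^{1-a}\to(a-1)\tau$. Therefore
$$x_n\asymp n^{-\kappa/(1-\kappa)},\qquad x_n-x_{n+1}\asymp n^{-1/(1-\kappa)} .$$
Both rates in Theorem 3.1(iii) are attained. Letting $\kappa\to0$ shows that no residual exponent greater than $1$ is valid for all semialgebraic problems.

**Example 4.2 (tameness cannot be dropped).** Let $\varepsilon_n>0$ tend to $0$. We construct a maximally monotone $A$ on $\mathbb R^3=\mathbb C\times\mathbb R$, with a zero, and an orbit such that
$$\sum_n\|x_{n+1}-x_n\|=\infty,\qquad\|x_{n+1}-x_n\|\ge\varepsilon_n/\sqrt n\ \text{ for infinitely many }n .$$

Write $x_n=(u_n,w_n)$. Put $b_n=(n+1)^{-2}$, $w_n=\sum_{j\ge n}b_j$ and $\pi_n=(b_n-b_{n+1})b_{n+1}$. The sequence $\pi_n$ is decreasing and of order $n^{-5}$.

We define $u_n$ in stages, starting from $N_0=0$, $u_0=1$ and $o_0=0$. Given $N_l$, a center $o_l$ and $\rho_l=|u_{N_l}-o_l|>0$, set
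$$u_{n+1}-o_l=\cos\phi_l\,e^{\mathrm i\phi_l}(u_n-o_l)\qquad(N_l\le n<N_{l+1}).$$
The steps have lengths $\rho_l\sin\phi_l(\cos\phi_l)^{n-N_l}$. If the stage never ended, they would sum to $\rho_l\cot(\phi_l/2)$. Choose $\phi_l\in(0,1)$ so small that this sum exceeds $1$ and that, for $n_l=N_l+\lceil\phi_l^{-2}\rceil$,
$$\sqrt{n_l}\,\rho_l\sin\phi_l(\cos\phi_l)^{n_l-N_l}\ge\rho_l/2\ge\varepsilon_{n_l}.$$
This is possible because $\phi^{-1}\sin\phi\,(\cos\phi)^{\lceil\phi^{-2}\rceil}\to e^{-1/2}>1/2$ as $\phi\to0$.

Next choose $N_{l+1}>n_l$ so large that the stage has length at least $1$ and
$$|u_{N_{l+1}}-o_l|\le\rho_{l+1}:=\min\{\rho_l/2,\ \pi_{N_{l+1}}/11\}.$$
This is possible because the left-hand side decays geometrically in $N_{l+1}$. Finally, put $o_{l+1}=u_{N_{l+1}}+\rho_{l+1}$.

Let $d_n=x_n-x_{n+1}$. We claim that $\langle d_j-d_n,x_{j+1}-x_{n+1}\rangle\ge0$ for $j<n$. The real coordinate contributes at least $\pi_j$. If $j$ and $n$ belong to the same stage, the complex coordinate contributes $0$.

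Suppose instead that $j$ belongs to stage $l$ and $n\ge N_{l+1}$. The vectors $u_j-u_{j+1}$ and $u_{j+1}-o_l$ are orthogonal and have modulus at most $1$. Also $|u_n-u_{n+1}|\le\rho_{l+1}$. Since $|o_{i+1}-o_i|\le2\rho_{i+1}$ and $\rho_{i+1}\le\rho_i/2$, we have $|u_{n+1}-o_l|\le5\rho_{l+1}$. The complex coordinate thus contributes at least $-11\rho_{l+1}\ge-\pi_j$, which proves the claim.

The set $\{(x_{n+1},d_n/\tau):n\ge0\}$ is therefore monotone. Let $A$ be a maximally monotone extension of it [19, Theorem 20.21]. Then $x_{n+1}=J_{\tau A}x_n$. The sequence $(x_n)$ converges, so its limit is a zero of $A$. The two stated properties hold by construction.

## 5. Conclusions

For solvable finite-dimensional inclusions with tame operators, and relaxation parameters bounded away from their upper limit, the algorithm of [1] converges along a path of finite length. Its residual is $o(1/\Lambda_n)$, and a Hölder error bound gives the exact exponents of Theorem 3.1(iii). These conclusions can fail without tameness, already in $\mathbb R^3$. The proof gives no explicit value for the constants. It also leaves open whether finite length holds in o-minimal structures that are not polynomially bounded.

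## References

[1] W. Huang, H. Li, J. Peng, Y. Tang, and H. He, Simplified primal-dual forward-backward splitting algorithm for solving structured monotone inclusion with applications, J. Nonlinear Var. Anal. 9 (2025), 927-945.

[2] S.R. Becker and P.L. Combettes, An algorithm for splitting parallel sums of linearly composed monotone operators, with applications to signal recovery, J. Nonlinear Convex Anal. 15 (2014), 137-159.

[3] R.I. Boţ and C. Hendrich, Solving monotone inclusions involving parallel sums of linearly composed maximally monotone operators, Inverse Probl. Imaging 10 (2016), 617-640.

[4] J. Chen, X. Luo, Y. Tang, and Q. Dong, Primal-dual splitting algorithms for solving structured monotone inclusion with applications, Symmetry 13 (2021), 2415.

[5] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013), 460-479.

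[6] B.C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Adv. Comput. Math. 38 (2013), 667-681.

[7] M. Upadhyaya, The Chambolle-Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$, arXiv:2604.06423, 2026.

[8] S. Dai and M. Yan, Unified ergodic primal-dual gap rates with unhalved primal stepsizes, arXiv:2606.21482, 2026.

[9] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115-163, Springer, Cham, 2016.

[10] G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020), 1905-1921.

[11] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405-418.

[12] R.I. Boţ and D.-K. Nguyen, Fast Krasnosel'skiĭ-Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, SIAM J. Numer. Anal. 61 (2023), 2813-2843.

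[13] J.M. Borwein, G. Li, and M.K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, SIAM J. Optim. 27 (2017), 1-33.

[14] J. Liang, J. Fadili, and G. Peyré, Convergence rates with inexact non-expansive operators, Math. Program. 159 (2016), 403-434.

[15] H. Brézis and P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978), 329-345.

[16] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998), 769-783.

[17] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program. 116 (2009), 5-16.

[18] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015), 1211-1239.

[19] H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second edition, Springer, Cham, 2017.

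[20] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497-540.

[21] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM J. Optim. 31 (2021), 2199-2226.
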